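\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{exmp}{Example}[section]

\newcommand{\PW}{\mathcal{PW}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Flat}{\mathit{Flat}}
\newcommand{\dmu}{\,\mathrm{d}\mu}

\begin{document}

\title{A Short Proof of the Equivalence between Honeyword Flatness and Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Honeyword system hides a password drawn from a distribution $P$ among $k-1$ decoys drawn independently from a distribution $Q$, where $k\ge2$. Its \textit{flatness} is the best probability with which an attacker can name the position of the password. Su, Cheng, Li and Wang proved that flatness exceeds $1/k$ by at least $\Delta/k$ and at most $\Delta$, where $\Delta$ is the total variation distance between $P$ and $Q$. Their argument passes through an integral formula for the optimal attack.

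In this paper, we prove both inequalities in a few lines, for arbitrary $P$ and $Q$. We write the advantage of any attacker as the difference between the means of one $[0,1]$-valued function under $P$ and under $Q$, and read both bounds off this identity. No likelihood ratio, optimal attack or convexity inequality is needed.

The same identity gives the exact range of the optimal advantage for given $k$ and $\Delta$: it runs from $(\Delta+\Delta^2+\cdots+\Delta^{k-1})/k$ to $\Delta-\Delta^k/k$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{stolen} password file can be exploited long before anyone notices the theft. The Honeyword system of Juels and Rivest \cite{JR} is designed to expose such thefts. For each account the server keeps $k$ \emph{sweetwords}: the real password and $k-1$ decoys, called \emph{honeywords}. A thief has to choose among them, and logging in with a honeyword sets off an alarm.

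A blind choice succeeds with probability $1/k$. If the honeyword distribution $Q$ differs from the password distribution $P$, an attacker can do better, as Wang et al.\ demonstrated on real datasets \cite{NDSS}. The best success probability with one guess is the \emph{flatness} $\epsilon_k(1)$, and the corresponding advantage is $\Flat_k(P\|Q)=\epsilon_k(1)-\frac1k$.

Su, Cheng, Li and Wang \cite[Theorem 6]{SCLW} related this advantage to the total variation distance. For $k\ge2$ and independently sampled honeywords, with success meaning that the attacker finds the position of the password, they proved
\[
\frac1k\Delta_{TV}(P,Q)\le \Flat_k(P\|Q)\le\Delta_{TV}(P,Q).
\]
For fixed $k$, a generator of this kind is therefore secure exactly when it approximates $P$ in total variation. We regard this as the main theorem of \cite{SCLW}.

In this paper, we show that the theorem can be proved without ever analyzing the strongest attacker. We fix any attacker and treat its winning probability as a function of the real password. The mean of this function under $P$ is the attacker's success probability, and its mean under $Q$ is $1/k$. A question about $k$ samples thus becomes a question about one, which the definition of total variation answers.

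We make two contributions, both in the model just described:
\begin{itemize}
\item \textbf{A Short Proof of the Equivalence:} We derive both inequalities from one identity (Theorem \ref{main}). The proof uses only the definitions. It covers discrete, continuous and mixed distributions at once, with no condition on their supports or on the ratio $P/Q$.
\item \textbf{The Exact Range of Flatness:} With a few more lines, the identity gives the best possible lower and upper bounds for every $k\ge2$ and every value of the total variation distance (Theorem \ref{sharp} and Example \ref{family}).
\end{itemize}

\section{Background}
This section fixes the definitions and then reviews the earlier arguments.

\subsection{Definitions of Flatness and Total Variation}
Let $P$ and $Q$ be probability distributions on a measurable password space $\PW$, with densities $p$ and $q$ with respect to a $\sigma$-finite measure $\mu$. One can always take $\mu=P+Q$. For a discrete space, the reader may take $p$ and $q$ to be the probability mass functions and read every integral as a sum.

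\begin{definition}\label{game}
Let $k\ge2$. An index $I$ is drawn uniformly from $\{1,\dots,k\}$. The password $sw_I$ is drawn from $P$ and the honeywords $sw_j$, $j\ne I$, are drawn from $Q$, all independently. A possibly randomized attacker $\A$ sees $(sw_1,\dots,sw_k)$, outputs an index, and wins if that index is $I$. We write $\epsilon_k^{\A}(1)$ for its winning probability, and set
\[
\epsilon_k(1)=\sup_{\A}\epsilon_k^{\A}(1),\qquad \Flat_k(P\|Q)=\epsilon_k(1)-\frac1k .
\]
\end{definition}

This is the game analyzed in the proofs of \cite{SCLW}. Section \ref{limits} comments on guessing the value of the password instead of its position.

Throughout, $S=\{x:p(x)>q(x)\}$. Since $\int(p-q)\dmu=0$, the total variation distance $\Delta=\Delta_{TV}(P,Q)$ satisfies
\begin{equation}\label{tv}
\Delta=\frac12\int|p-q|\dmu=\int_S(p-q)\dmu=\int_{S^c}(q-p)\dmu .
\end{equation}

\subsection{Existing Theoretical Results}\label{existing}
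Su et al.\ prove the two inequalities by separate methods \cite[Appendix A-C]{SCLW}. Their upper bound takes the following steps, in which $G$ is the distribution function of the likelihood ratio $p/q$ under $Q$ and $M$ is the largest finite value of that ratio:
\begin{enumerate}
\item Bayes' rule identifies the optimal attack.
\item The laws of the likelihood ratio under $P$ and under $Q$ are related to each other.
\item Integration by parts expresses $\epsilon_k(1)$ through $\int_0^M G^k$, with an extra term for passwords outside the support of $Q$.
\item Further integrations by parts evaluate $\int_0^M G$ and $\int_0^1G$.
\item The inequalities of Jensen and Bernoulli compare these integrals.
\end{enumerate}
For the lower bound, they compute the success probability of an attacker who tests a random sweetword and, if the test fails, names another position at random.

Su, Cheng and Wang \cite{SCW} later presented the same inequalities for re-identification in the shuffle model, together with the same likelihood-ratio formulas and two examples on tightness. We have not examined the proof of the inequalities printed there, so our step-by-step comparison is with \cite{SCLW}.

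The upper bound also has a precedent in statistics. Guntuboyina \cite[Example II.7]{Gun} bounds the advantage in a $k$-ary test by the average total variation distance from the hypotheses to any reference distribution. He deduces this from an $f$-divergence inequality, proved by convexity, which he notes had appeared in work of Gushchin. The reference distribution $Q^{\otimes k}$ corresponds to the bound $\Delta$.

We invoke none of these results, but we borrow two ideas. Replacing one sample so that the attacker's view becomes independent of the secret is a standard step in game-based cryptographic proofs (see, e.g., \cite{Shoup}). The attacker in our proof of Theorem \ref{main} is essentially that of \cite{SCLW} with its random choices fixed. The simplification comes from keeping the replacement step as an identity, which then yields the lower bound as well as the upper bound.

\section{The Equivalence between Flatness and Total Variation}

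\begin{theorem}[Su, Cheng, Li and Wang]\label{main}
In the game of Definition \ref{game}, for every $k\ge2$ and all distributions $P$ and $Q$,
\[
\frac{\Delta}{k}\le \Flat_k(P\|Q)\le\Delta .
\]
\end{theorem}

\begin{proof}
Fix an attacker $\A$. For $x\in\PW$, let $h(x)\in[0,1]$ be the probability that $\A$ wins when the password is set to $x$. Then $\int ph\dmu=\epsilon_k^{\A}(1)$. If the password is drawn from $Q$ instead, the list is independent of $I$, so $\int qh\dmu=1/k$. Subtracting,
\begin{equation}\label{key}
\epsilon_k^{\A}(1)-\frac1k=\int(p-q)\,h\dmu .
\end{equation}
As $0\le h\le1$, the right side is at most $\int_S(p-q)\dmu=\Delta$. This is the upper bound.

Now let $\A$ output $1$ if $sw_1\in S$, and $2$ otherwise. It wins exactly when $I=1$ and the password lies in $S$, or $I=2$ and the honeyword $sw_1$ lies outside $S$. Hence
\[
h(x)=\frac1k\mathbf{1}_S(x)+\frac1kQ(S^c).
\]
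The constant term contributes nothing to \eqref{key}, and the first term contributes $\Delta/k$. This is the lower bound.
\end{proof}

The proof of the main theorem is now complete. The rest of the paper draws further consequences from \eqref{key}.

\section{The Exact Range of Flatness}

\subsection{Sharp Bounds}
The proof above gives something away in each direction. The attacker inspects only one sweetword, and the upper bound discards the integral over $S^c$. Recovering these two losses gives the optimal bounds.

\begin{theorem}\label{sharp}
In the game of Definition \ref{game}, for every $k\ge2$ and all distributions $P$ and $Q$,
\[
\frac{\Delta+\Delta^2+\cdots+\Delta^{k-1}}{k}\le \Flat_k(P\|Q)\le\Delta-\frac{\Delta^k}{k}.
\]
\end{theorem}

\begin{proof}
Let $\A$ output the first $j\le k-1$ with $sw_j\in S$, or $k$ if there is none. Put $r=Q(S^c)$. Considering each value of $I$ in turn gives
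\[
h(x)=\frac{1+r+\cdots+r^{k-2}}{k}\,\mathbf{1}_S(x)+\frac{r^{k-1}}{k}.
\]
By \eqref{key}, the advantage of $\A$ is $\Delta(1+r+\cdots+r^{k-2})/k$. By \eqref{tv}, $r\ge\Delta$, and the lower bound follows.

For the upper bound, let $\A$ be arbitrary and put $v=\max(q-p,0)$. Then $0\le v\le q$ and $\int v\dmu=\Delta$. By \eqref{key}, the advantage of $\A$ is at most $\Delta-\int vh\dmu$. Let $a_j(\mathbf{x})$ be the probability that $\A$ outputs $j$ on the list $\mathbf{x}=(x_1,\dots,x_k)$. Using $q\ge v$ and then $\sum_ja_j=1$, we get
\begin{align*}
\int vh\dmu&=\frac1k\sum_{j=1}^k\int a_j(\mathbf{x})\,v(x_j)\prod_{l\ne j}q(x_l)\dmu^{\otimes k}\\
&\ge\frac1k\int\prod_{l=1}^k v(x_l)\dmu^{\otimes k}=\frac{\Delta^k}{k}.\qedhere
\end{align*}
\end{proof}

A single family of examples attains both bounds and every value between them.

\begin{exmp}\label{family}
Fix $0\le t\le\delta\le1$. On $\PW=\{a,b,c\}$, let
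\[
P=(t,\,1-t,\,0),\qquad Q=(0,\,1-\delta,\,\delta).
\]
Then $\Delta=\delta$. If $a$ occurs in the list, it is the password. Otherwise the password is $b$, and all positions holding $b$ are equally likely to be $I$, so naming the first of them is optimal. When the password is $b$ and $I=j$, this guess is correct exactly if the $j-1$ earlier entries all equal $c$. Therefore
\[
\epsilon_k(1)=t+(1-t)\,\frac{1+\delta+\cdots+\delta^{k-1}}{k}.
\]
So $\Flat_k(P\|Q)$ is an affine function of $t$. It equals $(\delta+\cdots+\delta^{k-1})/k$ at $t=0$ and $\delta-\delta^k/k$ at $t=\delta$.
\end{exmp}

\begin{remark}
The pair with $t=0$ appears in the tightness analysis of \cite{SCW}, and Theorem \ref{sharp} shows that it is an exact minimizer. The example given there for the upper bound has advantage $\Delta-\Delta/k$, which is below the maximum when $0<\Delta<1$. For $k=2$, we have $2\Flat_2(P\|Q)=\Delta_{TV}(P\otimes Q,Q\otimes P)$, and Theorem \ref{sharp} reduces to the familiar fact that this distance lies between $\Delta$ and $1-(1-\Delta)^2$.
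\end{remark}

Su et al.\ propose estimating $\Delta$ by simulating the game with $k=2$, using $\Flat_2\le\Delta\le2\Flat_2$ \cite[Corollary 1]{SCLW}. Solving Theorem \ref{sharp} for $\Delta$ narrows this interval.

\begin{corollary}
For all $P$ and $Q$, with $F=\Flat_2(P\|Q)$,
\[
1-\sqrt{1-2F}\le\Delta\le2F .
\]
\end{corollary}

\subsection{Further Discussion}
Let $\epsilon_k(n)$ be the best winning probability in Definition \ref{game} when the attacker outputs $n$ distinct indices and wins if $I$ is among them. The proof of Theorem \ref{main} extends to this game; the details are in Appendix \ref{app-many}.

\begin{theorem}\label{many}
For $1\le n\le k-1$ and all $P$ and $Q$,
\[
\frac{\min(n,k-n)}{k}\,\Delta\le\epsilon_k(n)-\frac nk\le\Delta .
\]
\end{theorem}

None of our proofs uses the analytical expression for flatness in \cite{SCLW}. Since that expression is useful in its own right, Appendix \ref{app-formula} gives a short derivation that treats the discrete and continuous cases together.

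\section{Discussion and Limitations}\label{limits}

\subsection{Positions and Values}
The pseudocode of the flatness game in \cite{SCLW} compares the guess with the \emph{value} of the password. The proofs there count a guess as correct only if it has the right \emph{position}, a convention made explicit in \cite{SCW}. The theorem needs this convention: if $P=Q$ is a point mass, the value is always guessed although $\Delta=0$.

The two games differ only through collisions. An attacker who names a position also names a value. Conversely, an attacker who names a value can output the first position holding it, and this turns a win into a loss only if some honeyword equals the password. On a discrete space, the best probability of guessing the value therefore lies between $\epsilon_k(1)$ and $\epsilon_k(1)+(k-1)\sum_xP(x)Q(x)$.

\subsection{Scope of the Analysis}
As in \cite{SCLW}, the honeywords are independent of the password and of each other. Generators that modify the real password, or that force the sweetwords to be distinct, lie outside this model. The success-number formula and the approximation algorithms of \cite{SCLW} are separate results, which we do not address.

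\section{Conclusion}
With independently sampled honeywords, an attacker's advantage in locating the password is the difference between two means of a single bounded function. The equivalence between flatness and total variation follows directly from this identity, and a slightly more careful use of it determines the exact range of flatness for each $k\ge2$ and each total variation distance.

\appendices

\section{Proof of Theorem \ref{many}}\label{app-many}
\begin{proof}
Define $h$ as before. When the list is independent of $I$, the $n$ guesses contain $I$ with probability $n/k$. So \eqref{key} holds for this game with $n/k$ in place of $1/k$, and the upper bound follows in the same way.

For the lower bound, let $m=\min(n,k-n)$. For each $j\le m$, the attacker guesses $2j-1$ if $sw_{2j-1}\in S$, and $2j$ otherwise. It spends its other $n-m$ guesses on fixed positions beyond $2m$, which is possible because $n+m\le k$. Then
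\[
h(x)=\frac mk\mathbf{1}_S(x)+\frac{mQ(S^c)+n-m}{k},
\]
so its advantage is $m\Delta/k$.
\end{proof}

\section{The Analytical Expression for Flatness}\label{app-formula}
Let $Y_1,\dots,Y_k$ be independent samples from $Q$. Put $L=p/q$ on $\{q>0\}$, $G(s)=\Pr[L(Y_1)\le s]$ and $\beta=P(\{q=0\})$. We show that, for all $P$ and $Q$,
\begin{equation}\label{formula}
\begin{split}
\epsilon_k(1)&=\beta+\frac1k\,\mathbb{E}\max_jL(Y_j)\\
&=\beta+\frac1k\int_0^\infty\bigl(1-G(s)^k\bigr)\,\mathrm{d}s .
\end{split}
\end{equation}
This contains Theorems 2 and 3 and formula (7) of \cite{SCLW}.

\begin{proof}
Let $w_j(\mathbf{x})=p(x_j)\prod_{l\ne j}q(x_l)$. An attacker with output probabilities $a_j$ wins with probability $\frac1k\int\sum_ja_jw_j\dmu^{\otimes k}$. Maximizing pointwise gives the standard Bayes formula
\[
k\,\epsilon_k(1)=\int\max_jw_j\dmu^{\otimes k}.
\]
Lists with every $q(x_l)>0$ contribute $\mathbb{E}\max_jL(Y_j)$. On lists where $q$ vanishes only at $x_j$, the maximum is $w_j$, so these contribute $\beta$ for each of the $k$ values of $j$. On all other lists every $w_j$ is zero. This proves the first equality. The second is the tail formula for the mean of $\max_jL(Y_j)$, whose distribution function is $G^k$.
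\end{proof}

When $\beta=0$, the variable $L(Y_1)$ has mean $1$ and mean absolute deviation $2\Delta$. Through \eqref{formula}, Theorem \ref{sharp} is then closely related to the classical bounds of Ben-Tal and Hochman \cite{BH} on expectations of convex functions under these two constraints.

\end{document}
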